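# Discrete-Time Infinite Horizon Control with a Smooth Optimal Cost and Strongly Convex Bellman Steps Is PromiseUEOPL-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational complexity of finding the optimal control at a given state for discrete-time infinite horizon nonlinear problems in a regular class. The data are given by programs and have bounded derivatives. The incremental cost grows quadratically, the optimal cost has a bounded Hessian, and the minimization in Bellman's equation is strongly convex. The constants in these conditions are at most polynomial in the input length. We show that this problem is complete, under deterministic polynomial-time reductions, for the promise version of the class Unique End of Potential Line (PromiseUEOPL). It is therefore at least as hard as simple stochastic games and P-matrix linear complementarity, but it is not NP-hard unless NP = coNP. Hardness holds for control-affine systems with a quadratic control cost and a controllable linearization, either at constant accuracy in growing dimension, or at exponentially small tolerance with six states and one input. In contrast, for polynomially bounded initial states, a constant bound on the transfer time to a small terminal set gives a polynomial-time algorithm in every dimension.

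**Keywords:** Nonlinear control, infinite horizon optimal control, computational complexity

## I. Introduction

A direct method for infinite horizon control computes the optimal trajectory from one initial state, without solving Bellman's equation everywhere. Mohamed, Goyal and Chakravorty [1] split this trajectory into a finite transfer to a terminal set and a linear regulation phase; see also [2]. Their case for tractability rests on the minimum principle having a unique solution, which a local method can then find. Uniqueness can fail, as multiple locally optimal swing-ups show [3]. It does hold under the regularity assumed in this paper, whose main ingredients are a smooth optimal cost and a strongly convex minimization in Bellman's equation. We ask how hard the direct problem is in this favorable case.

For general dynamic programs, the number of evaluations of the data must grow exponentially with the dimension [4]. For a discounted problem at a single state, the relevant exponent is the smaller of the dimension and the effective horizon [5]. Exponential query bounds [6] and conditional time bounds [7] are also known when the optimal value function is linear in given features. On the positive side, iterative LQR converges globally for strongly convex state costs when the linearized dynamics are surjective in the control [8]. None of these results identifies the complexity of the smooth problem when the algorithm is given the full model.

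The answer lies in the theory of search problems. Fearnley, Gordon, Mehta and Savani [9] introduced the class UEOPL and its promise version. The defining task is to find the end of an exponentially long line on which a potential increases, given that there is no other line. The class contains P-matrix linear complementarity, fixed points of piecewise linear contractions, and parity, mean-payoff and simple stochastic games.

Two completeness theorems are closest to ours. One-Permutation Discrete Contraction, a combinatorial problem with nested unique fixed points, is UEOPL-complete [9]. Finding a Karush–Kuhn–Tucker point of a smooth function on a square is complete for the class CLS, which contains UEOPL [10]. The first problem has no smooth objective, and the second allows many stationary points.

Our main result is that the regular infinite horizon problem, as defined by Assumptions 1–3 below, is PromiseUEOPL-complete. Hardness holds within the control-affine class discussed in [1]. It holds at constant accuracy when the dimensions may grow, and with six states and one input when the tolerance is given in binary. We also give an algorithm whose running time is exponential in the transfer time and polynomial in the dimension. Section II defines the problems. Section III proves membership, gives the two hardness constructions, and discusses the consequences.

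## II. Preliminaries

For $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$, let

$$J^*(x)=\inf_{\{u_t\}}\sum_{t=0}^\infty c(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t),\quad x_0=x,$$

and put $Q(x,u)=c(x,u)+J^*(f(x,u))$. Bellman's equation reads $J^*(x)=\inf_uQ(x,u)$. Norms are Euclidean or the induced operator norms, a prime denotes a transpose, and $C$ denotes absolute constants. The following assumptions involve one integer $L\ge2$ and are required everywhere.

**Assumption 1.** The functions $f,c$ are $C^3$ and vanish at $(0,0)$, and $c(x,u)\ge|x|^2+|u|^2$. The derivatives of $f$ of orders 1 to 3, and those of $c$ of orders 2 and 3, have norm at most $L$.

**Assumption 2.** The optimal cost $J^*$ is finite and $C^2$, with $\|\nabla^2J^*\|\le L$.

**Assumption 3.** The Bellman step is strongly convex: $\nabla_u^2Q\succeq I/L$.

Under these assumptions, $Q(x,\cdot)$ has a unique minimizer $\pi(x)$. The optimal feedback $\pi$ is $C^1$ by the implicit function theorem, and $\nabla J^*(x)=\nabla_xQ(x,\pi(x))$.

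**Definition 1 (IH-OCP).** The input consists of $n,p,L$ in unary, a rational state $x_0$ and tolerance $\varepsilon\in(0,1)$ in binary, and a program for $f$ and $c$. It is promised that Assumptions 1–3 hold. The task is to output $u$ with $|u-\pi(x_0)|\le\varepsilon$.

The program must evaluate $f,c$ at a rational point to within $2^{-b}$. Its running time is bounded by a fixed polynomial, of sufficiently large degree, in the input length, the length of the point, and $b$. By Assumption 1, finite differences then give first and second derivatives to any number of bits in polynomial time.

**Definition 2 (LINE).** The input consists of Boolean circuits $\mathrm{Succ},\mathrm{Pred}:\{0,1\}^m\to\{0,1\}^m$ and $\mathrm{Pot}:\{0,1\}^m\to\{0,\dots,2^m-1\}$. It is promised that there are strings $v_0=0^m,v_1,\dots,v_k$, with $k\ge1$, such that:

- $\mathrm{Succ}(v_j)=v_{j+1}$ and $\mathrm{Pred}(v_{j+1})=v_j$ for $j<k$, and $\mathrm{Pred}(v_0)=v_0$;
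- $0=\mathrm{Pot}(v_0)<\dots<\mathrm{Pot}(v_k)$;
- every other string is fixed by both Succ and Pred.

The task is to output $v_k$.

This is the promise version of Unique End of Potential Line, and PromiseUEOPL consists of the problems that reduce to it [9]. A reduction maps valid instances to valid instances and maps solutions back, both in deterministic polynomial time.

We use one result from coding theory [11], which concerns Reed–Solomon codes concatenated with Hadamard codes.

**List decoding.** For every $m$ and $\kappa\in(0,1)$ there is an injective code $\mathrm{Enc}:\{0,1\}^m\to\{\pm1\}^d$, with $d$ polynomial in $m$ and $1/\kappa$, that has the following property. In time polynomial in $m$ and $1/\kappa$, one can encode, and given $y\in\{\pm1\}^d$ one can list all $s$ with $\langle\mathrm{Enc}(s),y\rangle\ge\kappa d$.

## III. Complexity of the Infinite Horizon Optimal Control Problem

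### A. Heuristic Idea

Move the initial state from the origin to $x_0$ in exponentially small steps. One Newton step updates the optimal trajectory after each move, and the minimum principle verifies it. This produces a line. Two difficulties remain. The estimates must survive truncation of the horizon, which is where the split into transfer and regulation is used. Also, each trajectory must be represented by exactly one bit string.

For the converse, we let the controller bisect a line. The state records a known vertex and a debt, whose size depends on a distant, unknown vertex. The control is a guess of the vertex halfway between them. After a correct guess, the old debt is kept and the second half of the interval remains. After a wrong guess, the first half remains, and the debt is replaced by a quadratic penalty for the error in the guess.

When the interval is short, the debt can be computed and is paid. The dynamics and incremental cost thus only have to check guesses. The optimal cost, however, contains a strongly convex well centered at the correct guess.

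### B. Reduction of the Control Problem to a Line

Horizon-independent estimates for optimality systems, such as Lemma 1, are standard in turnpike theory [12]. Newton continuation with a condition-dependent step follows [13], and the shifted grids in Lemma 3 are a familiar geometric device [14].

Let $z_t^*=(x_t^*,u_t^*)$ be the optimal trajectory from a state $a$. Put $\lambda_t^*=\nabla J^*(x_t^*)$ and $y_t^*=(z_t^*,\lambda_t^*)$. Since $J^*$ has its minimum $0$ at the origin, $J^*(x)\le L|x|^2\le Lc(x,u)$. Bellman's equation therefore gives, with $\gamma=\sqrt{1-1/L}$,

$$|z_t^*|\le\sqrt L\,\gamma^t|a|,\qquad |y_t^*|\le L^3\gamma^t|a|.\tag{1}$$

For a horizon $N$, let $y=(y_0,\dots,y_{N-1})$ have blocks $y_t=(z_t,\lambda_t)$, where $z_t=(x_t,u_t)$, and set $\lambda_N=0$. The residual $\mathcal R_a(y)$ of the minimum principle consists of the difference between the first state and $a$, together with

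$$x_{t+1}-f(z_t)\quad(t<N-1),\qquad \nabla c(z_t)+Df(z_t)'\lambda_{t+1}-(\lambda_t,0)\quad(t<N).$$

This is a square system of dimension $D=(2n+p)N$. The truncated optimal trajectory $y^*(a)$ violates only the last costate and control equations, so

$$\|\mathcal R_a(y^*(a))\|\le L^4\gamma^N|a|.\tag{2}$$

The Jacobian $\mathcal J(y)$ of $\mathcal R_a$ is block tridiagonal and independent of $a$. Where all blocks have norm at most $R$, it satisfies

$$\|\mathcal J(y)\|\le CL(1+R),\qquad \|\mathcal J(y)-\mathcal J(\tilde y)\|\le CL(1+R)\max_t|y_t-\tilde y_t|.\tag{3}$$

**Lemma 1 (regulation).** There is an absolute integer $C_1\ge1$ with the following property. Put $r=L^{-C_1}$. For every $N$ and $a$, and all $y,\tilde y$ with blocks of norm at most $r$,

$$\|y-\tilde y\|\le L^{C}\|\mathcal R_a(y)-\mathcal R_a(\tilde y)\|.$$

*Proof.* Write $Df(0)=(A\ \ B)$. Then $\mathcal J(0)(z,\lambda)=(\mathcal Dz,\ Wz-\mathcal D'\lambda)$, where $2I\preceq W\preceq LI$ and $\mathcal Dz=(x_0,(x_{t+1}-Ax_t-Bu_t)_t)$.

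Let $K=D\pi(0)$. Differentiating the closed loop at the origin and using (1) gives $\|K\|\le\sqrt L$ and $\|(A+BK)^t\|\le\sqrt L\gamma^t$. Solving $\mathcal Dz=b$ with $u_t=Kx_t$ thus defines a right inverse $\mathcal D^+$ of norm at most $L^C$.

Suppose that $\mathcal Dz=b$ and $Wz-\mathcal D'\lambda=g$. Multiplying the second equation by $\hat z=z-\mathcal D^+b\in\ker\mathcal D$ gives $2\|\hat z\|\le\|g\|+L\|\mathcal D^+b\|$. Also $\lambda=(\mathcal D^+)'(Wz-g)$. Hence $\|\mathcal J(0)^{-1}\|\le L^C$.

For large $C_1$, (3) gives $\|\mathcal J(0)^{-1}(\mathcal J(y)-\mathcal J(0))\|\le1/2$ on the stated convex set. Integrating along the segment from $\tilde y$ to $y$ proves the claim. ∎

Define the terminal set $\Omega=\{x:|x|\le r/(2L^6)\}$. Call an integer $T\ge1$ a *transfer time* if $x_T^*\in\Omega$ for every initial state $a$ on the segment $[0,x_0]$.

Fix an integer $\varrho\ge\max(1,|x_0|)$. By (1), every $T\ge CL\log(L\varrho)$ is a transfer time. For a transfer time $T$ and $N>T$, put $R=2L^3\varrho$, $\nu=\gamma^{N-T}$, and

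$$\mathcal Y=\{y:\ |y_t|\le R\text{ for }t<T,\quad |y_t|\le r/L^3\text{ for }t\ge T\}.$$

Apply (1) and (2) from $a$ and from $x_T^*$. They show that $\mathcal Y$ contains the ball of radius $r/(2L^3)$ about $y^*(a)$, and that $\|\mathcal R_a(y^*(a))\|\le\nu$.

**Lemma 2 (transfer).** There is a number $\Lambda=R^{CT}$, independent of $N$, such that for all $a\in[0,x_0]$ and $y\in\mathcal Y$,

$$\|y-y^*(a)\|\le\Lambda\big(\|\mathcal R_a(y)\|+\nu\big).\tag{4}$$

*Proof.* Let $\eta=\|\mathcal R_a(y)\|+\nu$ and $\mu_t=|\lambda_t-\nabla J^*(x_t)|$.

The tail $(y_T,\dots,y_{N-1})$ has residual at most $\eta$ for the initial state $x_T$ and horizon $N-T$. The truncated optimal trajectory from $x_T$ has blocks of norm at most $r$ and residual at most $\nu$. Lemma 1 gives $\mu_T\le L^C\eta$.

For $t<T$, the vector $\lambda_{t+1}$ is within $\mu_{t+1}+L\eta$ of $\nabla J^*(f(z_t))$. Hence

$$|\nabla Q(z_t)-(\lambda_t,0)|\le\eta+L(\mu_{t+1}+L\eta).$$

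On $|x|\le R$, $|u|\le LR$, the norms of $\nabla^2Q$ and $D\pi$ are at most $R^C$. Use Assumption 3 in the $u$ component of the last inequality, and $\nabla J^*(x)=\nabla_xQ(x,\pi(x))$ in its $x$ component. This gives

$$|u_t-\pi(x_t)|+\mu_t\le R^C(\mu_{t+1}+\eta).$$

By backward induction, the left side is at most $R^{CT}\eta$ for all $t<T$.

The first state is within $\eta$ of $a$, and for $t<T$,

$$|x_{t+1}-x_{t+1}^*|\le R^C|x_t-x_t^*|+L|u_t-\pi(x_t)|+\eta.$$

Forward induction bounds $|x_T-x_T^*|$, and $|y_t-y_t^*|$ for $t<T$, by $R^{CT}\eta$.

Finally, the tail of $y^*(a)$ has residual at most $|x_T-x_T^*|+\nu$ for the initial state $x_T$. Lemma 1 bounds its distance from the tail of $y$ by $R^{CT}\eta$. ∎

**Corollary 1.** Every infinite solution of the minimum principle with $(x_t,u_t,\lambda_t)\to0$ is the optimal trajectory from its initial state.

*Proof.* Choose $\varrho$ and $T$ so large that its truncations lie in $\mathcal Y$. Their residuals are at most $L|\lambda_N|$. Let $N\to\infty$ in (4). ∎

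We now fix the precision. Enlarge the constant in $\Lambda$ so that $\Lambda\ge2L^3/r$, and so that $\Lambda$ bounds the norm and the Lipschitz constant of $\mathcal J$ on $\mathcal Y$. Let $\Delta$ be the least power of two with $\Delta\ge100\Lambda D$, and put

$$h=\Delta^{-6},\qquad\zeta=\Delta^4h^2=h/\Delta^2.$$

Choose the least $N>T$ for which $\nu\le\varepsilon h^2$. Since $\Lambda$ does not depend on $N$, and $\Delta$ is only linear in $N$, this $N$ is polynomial in $T$, $\log\varrho$ and the input length.

**Lemma 3 (unique representation).** For each rational $a\in[0,x_0]$ there is a point $\hat y(a)\in h^2\mathbb Z^D$ within $\zeta$ of $y^*(a)$ such that, in polynomial time:

1. $\hat y(a)$ can be computed from any rational point within $2\zeta$ of $y^*(a)$;
2. one can decide whether an arbitrary rational point equals $\hat y(a)$.

*Proof.* Write $y^*=y^*(a)$. We first construct a refinement map. For $\|\xi\|=1/(4\Lambda^2)$, applying (4) at $y^*+\xi$ gives

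$$\|\xi\|\le\Lambda\big(\|\mathcal J(y^*)\xi\|+\tfrac12\Lambda\|\xi\|^2+2\nu\big)\le\Lambda\|\mathcal J(y^*)\xi\|+\tfrac14\|\xi\|.$$

Thus $\|\mathcal J(y)^{-1}\|\le2\Lambda$ whenever $\|y-y^*\|\le1/(4\Lambda^2)$. The Newton iterate $y^+$ from such a point satisfies

$$\|y^+-y^*\|\le\Lambda^2\|y-y^*\|^2+2\Lambda\nu.\tag{5}$$

Fix a deterministic procedure Ref that computes $y^+$ to within $h^2$ and rounds it to $h^2\mathbb Z^D$. By (5),

$$\|y-y^*\|_\infty\le h\quad\Longrightarrow\quad\|\mathrm{Ref}(y)-y^*\|\le\Delta^2h^2\le\zeta.$$

Next, for $j=0,\dots,D$, partition $\mathbb R^D$ into half-open cubes of side $h$, shifted by $jh/(D+1)$ in every coordinate. Let $w=h/(4(D+1))$, so that $w>3\zeta$. The *core* of a cube consists of its points at sup-distance at least $w$ from its boundary.

Call a cube *accepted* if it contains $y^*$ and Ref maps its center into its core. Each coordinate of $y^*$ is at distance less than $2w$ from a grid hyperplane for at most one $j$. Therefore some cube contains $y^*$ at depth at least $2w$, and this cube is accepted. Define $\hat y(a)$ as Ref of the center of the accepted cube with the least $j$.

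To prove (1), let $\|y-y^*\|\le2\zeta$. For each $j$, take the cube containing $y$. Its center is within $h$ of $y^*$ in the sup norm, so Ref maps the center to within $\zeta$ of $y^*$. If the image lies in the core, then the cube contains $y^*$ and is accepted. Conversely, every accepted cube contains $y$, because $y$ is within $3\zeta<w$ of a point of its core. We thus find exactly the accepted cubes, whichever $y$ was supplied.

To prove (2), first test that $y\in\mathcal Y$, and that $\|\mathcal R_a(y)\|$, computed to within $h^2$, is at most $\Delta^3h^2$. The point $\hat y(a)$ passes, since its residual is at most $\Lambda\Delta^2h^2+\nu$. By (4), every point that passes is within $\zeta$ of $y^*$. For such a point, compute $\hat y(a)$ by part (1) and compare. ∎

**Theorem 1.** IH-OCP reduces to LINE. Moreover, given a transfer time $T$, it can be solved in time $(L(1+|x_0|))^{O(T)}$ times a polynomial in the input length.

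*Proof.* Take the least admissible $\varrho$. For the reduction, use $T=\lceil CL\log(L\varrho)\rceil$. Let $b$ be the least integer with $2^{-b}\varrho\le h^2$, and put $a_i=i2^{-b}x_0$ for $0\le i\le2^b$. By (4),

$$\|y^*(a_i)-y^*(a_{i+1})\|\le\Lambda(h^2+2\nu)\le\zeta.$$

Take the pairs $(i,\hat y(a_i))$, in a fixed binary encoding, as the vertices of a line with potential $i$. They have polynomial length and are recognizable by Lemma 3(2). Both neighbors of a vertex are computable by Lemma 3(1). So is the first vertex, since $y^*(0)=0$.

Let Pred fix the first vertex, let Succ fix the last, and let both fix all other strings. Relabel the strings so that the first vertex is the zero string. This is a valid instance of LINE.

Its last vertex is within $\zeta$ of $y^*(x_0)$. By (5), each further Newton step, computed to within $\varepsilon h^2$, turns an error $e\le\zeta$ into at most $e/2+\Delta\varepsilon h^2$. After $O(1+\log(1/\varepsilon))$ steps, the first control is within $\varepsilon$ of $\pi(x_0)$.

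For the second assertion, use the given $T$ and follow the line. Its length is $2^b\le2\varrho\Delta^{12}$. ∎

### C. Reduction of a Line to the Control Problem

The notation of Section III-B is no longer needed. Fix a piecewise polynomial $C^3$ function $\psi:\mathbb R\to[0,1]$ with rational coefficients, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Its translates are nested:

$$\psi(t-l)\ne0\quad\Longrightarrow\quad\psi(t-l-1)=1.\tag{6}$$

We first build a problem with finitely many stages. The parameter $\tau$ below will be the offset of a real-valued clock.

**Definition 3.** A *cascade* with factor $\rho\in(0,1]$ and norm $E\ge1$ consists of a marked state $x^\circ\in\mathbb R^q$, with $|x^\circ|\le E$, and functions

$$F_k(\tau,x,u)\in\mathbb R^q,\qquad G_k(\tau,x,u)\in\mathbb R,\qquad H_k(\tau,x)\in\mathbb R\qquad(1\le k\le K).$$

With $H_0=0$ and $g_k=G_k+H_{k-1}(\tau,F_k)$, we require:

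1. $G_k$ and $H_k$ vanish for $|\tau|\ge1$.
2. The $C^3$ norms of $F_k,G_k$ and the $C^2$ norm of $H_k$ are at most $E$.
3. $\|\nabla_u^2g_k\|\le1/2$ and $\min_u\{\frac12|u|^2+g_k(\tau,x,u)\}=\rho H_k(\tau,x)$.
4. $x^\circ,F_k,G_k$ can be evaluated in polynomial time, uniformly in $k$.

The *answer* is the minimizer in item 3 for $k=K$ and $(\tau,x)=(0,x^\circ)$.

No efficient evaluation of $H_k$ is required.

**Lemma 4.** A cascade with factor $1$ yields a control problem with $q+p+1$ states and $p$ inputs that satisfies Assumptions 1–3, with $L$ polynomial in $E$ and $K$. The problem has the form

$$f(x,u)=\bar f(x)+Bu,\qquad c(x,u)=\bar c(x)+|u|^2,\tag{7}$$

and its linearization is controllable. At an explicit state $x_0$ with $|x_0|\le L$, the control $\pi(x_0)$ is the answer of the cascade.

*Proof.* Add a stage with $F_{K+1}=x^\circ$, $G_{K+1}=0$ and $H_{K+1}=H_K(\tau,x^\circ)$. Introduce a clock $\theta$, and write $\xi=(\theta,x)$ and $\tau_k=\theta-5(k+1)$. Using $\psi$, choose a $C^3$ function $\vartheta$ with bounded derivatives such that

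- $\vartheta=0$ for $\theta\le6$, and $0\le\vartheta\le\theta-5$ for $\theta\ge6$;
- $\vartheta=\theta-5$ on $[7,5K+12]$;
- $\vartheta\in[5K+7,5K+8]$ for $\theta\ge5K+12$.

Let $(A_0,B_0)$ be a shift register on $\mathbb R^{q+1}$ fed by the first input. With sums over $1\le k\le K+1$, define

$$f^0(\xi,u)=\Big(\vartheta(\theta),\ \sum_k\psi(\tau_k^2-1)F_k(\tau_k,x,u)\Big)+\frac{\psi(|\xi|^2+|u|^2-1)}{4E}(A_0\xi+B_0u).$$

Also put $G=\sum_kG_k(\tau_k,x,u)$ and $H=\sum_kH_k(\tau_k,x)$.

The clock carries the window $|\tau_k|<1$ to the window $|\tau_{k-1}|<1$, preserving the offset. It carries every point outside these windows to a point where $H=0$. Hence $G+H\circ f^0$ equals $g_k$ in the $k$th window and vanishes elsewhere.

Let $P(\xi)=E\theta^2+|x|^2/E$, and define

$$c^0=\tfrac12|u|^2+G+P-P\circ f^0,$$

$$Q^0=c^0+(P+H)\circ f^0=P+\tfrac12|u|^2+G+H\circ f^0.$$

Then $\frac12I\preceq\nabla_u^2Q^0\preceq\frac32I$ and $\min_uQ^0=P+H$.

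For $\theta\ge6$, we have $\theta^2-\vartheta^2\ge\max(30,\theta^2/(K+3))$ and

$$c^0\ge\tfrac12|u|^2+|x|^2/E+E(\theta^2-\vartheta^2-2).$$

For $\theta<6$, we have $G=0$ and $P\circ f^0\le(|\xi|^2+|u|^2)/(8E)$. Thus $Mc^0\ge2(|\xi|^2+|u|^2)$ everywhere, where $M=6E(K+3)$.

To obtain the form (7), delay the input by one step. Take the state $(\xi,w)$, with

$$(\xi,w)^+=(f^0(\xi,w),u),\qquad c=Mc^0(\xi,w)-|w|^2+|u|^2.$$

These data do not involve $H$, so they can be evaluated in polynomial time. The function $V(\xi,w)=MQ^0(\xi,w)-|w|^2$ satisfies

$$c+V\big((\xi,w)^+\big)=Mc^0(\xi,w)-|w|^2+MQ^0(f^0(\xi,w),u).$$

The right side is strongly convex in $u$, with minimum $V(\xi,w)$.

The function $V$ is continuous, bounded below, and zero at the origin. Every trajectory of finite cost tends to the origin, so telescoping gives $J^*\ge V$. Under the minimizing feedback the partial costs are bounded, because $V$ is bounded below. That trajectory therefore also tends to the origin, and its cost is $V$. Hence $J^*=V$.

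Since $f^0$ is bounded, the chain rule gives all the derivative bounds with $L$ polynomial in $E$ and $K$. The linearization is a scaled shift register with a delayed input, which is controllable.

Finally, take $\xi=(5K+10,0)$ and $w=0$. Then $f^0(\xi,w)=(5K+5,x^\circ)$, so the optimal control is the answer. ∎

Now fix an instance of LINE and put $K=m+1$. For $0\le i\le2^K$, let $s_i$ be the last vertex of the line with potential at most $i$. Then $s_0=0^m$, and $s_{2^m}$ is the solution.

Given $i$ and $s$, one can test in polynomial time whether $s=s_i$. Indeed, a string is on the line exactly when Succ or Pred moves it, and a vertex is last exactly when $\mathrm{Pred}(\mathrm{Succ}(s))\ne s$. Since $s_{i+1}\in\{s_i,\mathrm{Succ}(s_i)\}$, one can also compute $s_{i+1}$ from $i$ and $s_i$.

Strings will be represented by control vectors, called keys. Let $S(u)=\psi(|u|^2/R_0^2-1)u$, where the absolute integer $R_0\ge2$ is so large that $\|D^2S\|\le1/4$. Thus $|S|\le2R_0$. For $|e|\le1$ and $\omega\in[0,1]$, set

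$$\Gamma(e,\omega,u)=-\omega\langle e,S(u)\rangle+\tfrac12\omega^2|e|^2.$$

For $|u|\le R_0$, we have $\frac12|u|^2+\Gamma=\frac12|u-\omega e|^2$.

**Definition 4.** A *key scheme* consists of keys $e(s)\in\mathbb R^p$ with $|e(s)|\le1$, a scalar function $\chi(e,u)$, and vector functions $\phi(e,v)$ and $\alpha_0(\omega,u)$. All are computable in polynomial time, and the functions are $C^3$. They satisfy $\chi(e,e)<1$, $\alpha_0(0,u)=0$ and $|\alpha_0|^2\le5R_0^2$. Put

$$\beta_l=\psi(\chi(e,u)-l)\quad(l=1,2,3),\qquad G(e,\omega,u)=\Gamma-(1-\beta_3)\langle\alpha_0(\omega,u),\phi(e,S(u))\rangle.$$

We require that a list of strings can be computed from $u$ in polynomial time with the following property. For every $s$ outside the list, $\beta_3(e(s),u)=0$, and $G(e(s),\omega,u)$ has a known value independent of $s$.

Thus $G$ is the part of the penalty $\Gamma$ that is paid at once, and the remainder becomes the debt. Let $a_k=5R_0^2+2(K-k)$.

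**Lemma 5 (bisection).** Suppose that a key scheme and $\rho\in(0,1]$ satisfy

$$\rho\sqrt{a_0}\ \sup|\phi|\ \sup\|\nabla_u^2\beta_1\|\le\tfrac14.\tag{8}$$

Then there is a cascade with factor $\rho$ and answer $e(s_{2^m})$. Its norm is polynomial in $K$, the size of the addresses chosen below, and the $C^3$ norms of $\beta_l,\phi,\alpha_0$ for fixed keys.

*Proof.* Assign to each pair $(i,s)$ an *address* by writing its bits either as a vector with entries in $\{0,4\}$, or as four times a single integer. Distinct addresses are at least $4$ apart. An address can be recovered by rounding from any point at distance less than $2$.

Stage $k$ handles the dyadic intervals $I=[i,j]\subset[0,2^K]$ of length $2^k$. Let $z_I$ be the address of $(i,s_i)$. The state is $x=(z,\alpha,v)$. All functions of stage $k$ are zero unless $|z-z_I|<2$ for one such $I$. In that case, define

$$b_l=\psi(|z-z_I|^2-l)\prod_{y\in\{a_0\tau,\ \alpha,\ v\}}\psi(|y|^2-a_k-l)\qquad(l=1,2,3),$$

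$$H_k=b_1\langle\alpha,\phi(e(s_j),v)\rangle.$$

Let $I^-$ and $I^+$ be the left and right halves of $I$. Put $e=e(s_{(i+j)/2})$ and $\omega=b_2$, and evaluate the $\beta_l$ at $(e,u)$. For $k\ge2$, set $G_k=G(e,\omega,u)$ and $F_k=(z^+,\alpha^+,v^+)$, where

$$\begin{aligned}
z^+&=b_3\big[(1-\beta_2)z_{I^-}+\beta_2z_{I^+}\big],\\
\alpha^+&=(1-\beta_3)\,\alpha_0(\omega,u)+\rho\beta_1b_1\alpha,\\
v^+&=b_3\big[(1-\beta_2)S(u)+\beta_2v\big].
\end{aligned}$$

We claim that

$$g_k=\Gamma(e,\omega,u)+\rho\,\beta_1(e,u)\,H_k(\tau,x).\tag{9}$$

There are three cases, and (6) is used in each.

*(a) $b_2\ne0$ and $\beta_3<1$.* Then $b_3=1$ and $\beta_1=\beta_2=0$, so $F_k=(z_{I^-},(1-\beta_3)\alpha_0,S(u))$. The numbers $|a_0\tau|^2$, $|\alpha^+|^2$ and $|v^+|^2$ are at most $a_k+3=a_{k-1}+1$. Hence the cutoff $b_1$ of stage $k-1$ equals $1$. The right end of $I^-$ is the midpoint of $I$, so

$$H_{k-1}(\tau,F_k)=(1-\beta_3)\langle\alpha_0,\phi(e,S(u))\rangle=\Gamma-G_k.$$

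*(b) $b_1\beta_1\ne0$.* Then $b_2=b_3=\beta_2=\beta_3=1$, so $G_k=\Gamma$ and $F_k=(z_{I^+},\rho\beta_1b_1\alpha,v)$. The next cutoff again equals $1$. The right end of $I^+$ is $j$, so $H_{k-1}(\tau,F_k)=\rho\beta_1H_k$.

*(c) Otherwise.* Then $\alpha^+=0$, $G_k=\Gamma$ and $\beta_1H_k=0$.

This proves (9) for $k\ge2$. For $k=1$, set $F_1=0$ and define $G_1$ by the right side of (9).

We have $|H_k|\le\sqrt{a_0}\sup|\phi|$ and $\|\nabla_u^2\Gamma\|\le1/4$. Therefore (8) and (9) give $\|\nabla_u^2g_k\|\le1/2$.

If $H_k(\tau,x)=0$, then $u=\omega e$ is a stationary point of $\frac12|u|^2+g_k$, with value $0$. If $H_k(\tau,x)\ne0$, then $\omega=1$, and $\beta_1=1$ near $u=e$. Thus $e$ is stationary, with value $\rho H_k$. By strong convexity, these points are the minimizers.

The cutoffs make the functions $C^3$ across $|z-z_I|=2$. They also give the stated norm bound and the vanishing for $|\tau|\ge1$.

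To evaluate $F_k$ and $G_k$, round $z$ to obtain $(i,s)$. Check that $i$ is the left end of an interval of stage $k$, and that $s=s_i$. For $k=1$, both keys are then obtained by advancing at most two steps from $s_i$.

For $k\ge2$, test each string in the list of Definition 4 for being $s_{(i+j)/2}$. If one passes, every term is known. If none passes, then all $\beta_l$ vanish, $z_{I^+}$ is not needed, and $G_k$ has its known value.

Finally, mark $x^\circ=(z_{[0,2^K]},0,0)$. At this state and $\tau=0$ we have $\omega=1$, so the answer is $e(s_{2^m})$. ∎

Halving a long computation by guessing its midpoint goes back to Savitch [15]. The additional requirement here is (8): carrying the old debt must not destroy convexity in the new guess. To meet it with $\rho=1$, the debt has to be small, so almost all of $\Gamma$ must be payable at once.

List decoding achieves this. Error-correcting codes were used in continuous hardness reductions by Rubinstein [16]. Bounding an input and thresholding its inner products with hidden vectors is common in oracle lower bounds [17].

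**Theorem 2.** LINE reduces to IH-OCP restricted to problems of the form (7) with a controllable linearization, $|x_0|\le L$ and $\varepsilon=1/2$.

*Proof.* Let $\delta=1/(C_2K)$ for a large absolute integer $C_2$. Take the code of Section II with $\kappa=\delta^2/(16R_0^2)$, and put $p=d$ and $e(s)=\mathrm{Enc}(s)/\sqrt d$. With $t=\langle e,S(u)\rangle$ and $\sigma(t)=t\,\psi(t^2/\delta^2-1)$, define

$$\chi=7-8t,\qquad\phi(e,v)=\sigma(\langle e,v\rangle),\qquad\alpha_0=-\omega.$$

Here $\beta_3\ne0$ requires $t>3/8$, and there $\sigma(t)=0$. Hence

$$G=-\omega\big(t-\sigma(t)\big)+\tfrac12\omega^2.$$

If $|t|<\delta$, then $\beta_3=0$ and $G=\omega^2/2$. It therefore suffices to list all $s$ with $|\langle e(s),S(u)\rangle|\ge\delta$.

Let $y=\sqrt d\,S(u)$, whose entries have mean square at most $4R_0^2$. Clip the entries to $[-U,U]$, where $U=8R_0^2/\delta$. This changes $\frac1d\langle\mathrm{Enc}(s),y\rangle$ by at most $\delta/2$. The clipped vector equals

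$$\tfrac12\int_{-U}^{U}\operatorname{sign}(y-r\mathbf 1)\,dr.$$

Thus, for each required $s$, some sign vector in the integrand has absolute inner product at least $d\delta/(2U)=\kappa d$ with $\mathrm{Enc}(s)$. There are at most $d+1$ such vectors, and they are found by sorting the entries of $S(u)$. Decoding each of them and its negative produces the list.

We have $\sup|\phi|\le2\delta$ and $\|\nabla_u^2\beta_1\|\le C$, so (8) holds with $\rho=1$. With vector addresses, Lemma 5 gives a cascade of polynomial norm. Lemma 4 then gives a control problem with polynomial $L$ and $\pi(x_0)=e(s_{2^m})$.

If $|u-\pi(x_0)|\le1/2$, then $S(u)=u$ and $\langle e(s_{2^m}),u\rangle\ge1/2$. The list computed from $u$ contains $s_{2^m}$, and testing its members identifies it. ∎

### D. An Alternative Construction in Fixed Dimension

A string can also be stored in the digits of one real number. Condition (8) then forces an exponentially small factor, and the derivatives become exponentially large. The next lemma removes both defects. Each decision is taken at a very small scale and is magnified by repeated doubling before it is read.

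**Lemma 6.** Let $E\ge2$ be a power of two. Consider a cascade with $p=1$, norm $E$ and factor $\rho=E^{-2}$. Suppose that each $g_k$ has $C^2$ norm at most $E$ and vanishes unless $|x|<E$ and $|u|<E$. Then there is a cascade with factor $1$, norm $O(1)$, state dimension $q+1$, and $O(K^2\log E)$ stages. Its answer is $E^{-8-K}$ times the original answer.

*Proof.* Let $\ell_k=E^{-8-k}$, so that $\rho\ell_{k-1}^2=\ell_k^2$. Fix a piecewise polynomial function sat of bounded $C^3$ norm, with $\operatorname{sat}(t)=t$ for $|t|\le1$ and $|\operatorname{sat}(t)|\ge1$ otherwise. It acts on vectors coordinatewise.

The new state is $(X,Y)\in\mathbb R^q\times\mathbb R$, and the new control is $U$. The new stages are indexed by pairs $(k,\mu)$, where $\mu$ runs over the powers of two from $\ell_k$ to $E^{-2}$. Their value functions are

$$\hat H_{k,\mu}(\tau,X,Y)=\ell_k^2\,g_k\Big(\tau,\frac X{\mu E},\frac Y\mu\Big).$$

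These have $C^2$ norm $O(1)$. For the $YY$ derivative, use $\mu\ge\ell_k$ and $|\partial_u^2g_k|\le1/2$. Every other derivative of order at most two carries a factor of at most $1/E$. Moreover, $\hat H_{k,\mu}$ vanishes if any coordinate of $(X,Y)$ has absolute value at least $1$.

For $\mu<E^{-2}$, let stage $(k,\mu)$ lead to stage $(k,2\mu)$, with $\hat G=0$ and $\hat F=\operatorname{sat}(2X,2Y)$. By the support property,

$$\hat H_{k,2\mu}(\tau,\hat F)=\hat H_{k,2\mu}(\tau,2X,2Y)=\hat H_{k,\mu}(\tau,X,Y).$$

This is item 3 of Definition 3, with minimizer $U=0$.

Let stage $(k,E^{-2})$ lead to stage $(k-1,\ell_{k-1})$, or end the cascade if $k=1$. Evaluate $F_k,G_k$ at $(\tau,EX,E^2Y)$, and set

$$\hat G=\ell_k^2G_k,\qquad\hat F=(\ell_{k-1}EF_k,\ \operatorname{sat}U).$$

These have $C^3$ norm $O(1)$, because $\ell_{k-1}E^8\le1$. For $k\ge2$ and $U=\ell_{k-1}u$, the function to be minimized is

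$$\ell_k^2G_k+\ell_{k-1}^2\big[\tfrac12u^2+g_{k-1}(\tau,F_k,u)\big].$$

The saturation has no effect here, again by the support property. The second derivative in $U$ lies in $[\frac12,\frac32]$, and the minimum is

$$\ell_k^2\big[G_k+H_{k-1}(\tau,F_k)\big]=\hat H_{k,E^{-2}}.$$

For $k=1$, the same conclusion follows from $g_1=G_1$.

Finally, add a top stage leading to $(K,\ell_K)$, with $\hat G=0$ and $\hat F=(\ell_KEx^\circ,\operatorname{sat}U)$, and mark the zero state. The value function of this stage is $\ell_K^2\rho H_K(\tau,x^\circ)$. Its minimizer at $\tau=0$ is $\ell_K$ times the original answer. ∎

**Theorem 3.** LINE reduces to IH-OCP restricted to problems of the form (7) with $n=6$, $p=1$, a controllable linearization, and $|x_0|\le L$.

*Proof.* Let $e(s)\in[0,1)$ be the binary fraction with digits $s$, and define

$$\chi=4^{m+2}(u-e)^2,\qquad\phi=(e,e^2),\qquad\alpha_0=\big(-\omega S(u),\ \tfrac12\omega^2\big).$$

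Then $G=\beta_3\Gamma$. Also, $\beta_3\ne0$ requires $|u-e|<2^{-m-1}$. Rounding $u$ therefore gives a list, of length at most one, as required by Definition 4.

Since $\phi$ does not depend on $v$, omit $v$ and its cutoff from Lemma 5. With scalar addresses, the state $(z,\alpha)$ has dimension $3$.

The norms of the functions in Lemma 5, and of the $g_k$, are $2^{O(m)}$, uniformly in $\rho\le1$. By (9), the support of $g_k$ in $(x,u)$ has radius $2^{O(m)}$. Take $E=2^{C_3m}$ for a large absolute integer $C_3$, and $\rho=E^{-2}$. Then (8) and the hypotheses of Lemma 6 hold.

Lemma 6 gives a cascade of dimension $4$, with factor $1$, norm $O(1)$ and $O(m^3)$ stages. Lemma 4 gives a problem with $4+1+1=6$ states and polynomial $L$, in which $\pi(x_0)=\ell_Ke(s_{2^m})$.

The tolerance $\varepsilon=\ell_K2^{-m-2}$ has polynomially many bits. Any solution at this tolerance determines $s_{2^m}$ by rounding. ∎

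Theorems 1–3 together give the main result.

**Theorem 4.** IH-OCP is PromiseUEOPL-complete. It remains complete for problems of the form (7) with a controllable linearization and $|x_0|\le L$, under either one of the restrictions $\varepsilon=1/2$ or $(n,p)=(6,1)$.

### E. Discussion

*Consequences of completeness:* A polynomial-time algorithm for IH-OCP, even with six states, would solve every problem in PromiseUEOPL, including those listed in Section I. The hardness proofs use only that $s_i$ can be verified and advanced by one step. They therefore also apply to the Sink-of-Verifiable-Line problem, which is hard under the cryptographic obfuscation assumptions of [18].

In the other direction, the last vertex in Theorem 1 can be guessed and verified. A decision problem that reduces to IH-OCP therefore lies in NP ∩ coNP. In particular, IH-OCP is not NP-hard unless NP = coNP.

*Uniqueness and tractability:* The hard instances satisfy the cost and controllability assumptions of [1], with the terminal set a neighborhood of the origin. They are control-affine with a quadratic control cost. By Corollary 1, they have exactly one decaying extremal from each state. Hence these properties do not yield a polynomial-time method, iterative LQR or otherwise, unless LINE has one.

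*Transfer time and dimension:* For $|x_0|\le L$, Theorem 1 gives a polynomial-time algorithm in every dimension if the transfer time is bounded by a constant. Theorem 3 gives full hardness in dimension six if the transfer time may grow. When the tolerance is given in binary, bounding the transfer time therefore removes the difficulty, whereas fixing the dimension at six does not.

*Scope:* Assumptions 1–3 are promises, and we give no procedure for checking them. The hard systems are piecewise polynomial constructions specified by programs, so the theorems are worst-case statements and do not conflict with fast convergence on mechanical examples. We do not treat continuous time or constraints, and we do not determine the smallest dimension in which hardness holds.

## IV. Conclusion

We have classified the direct solution of discrete-time infinite horizon problems with smooth data, quadratic cost growth, a smooth optimal cost and strongly convex Bellman steps. With polynomially bounded constants, computing the optimal control at one state is equivalent to finding the end of a unique potential line. The split into transfer and regulation turns every such control problem into a line, and a strongly convex bisection turns every line into such a control problem. It remains open whether the same classification holds for continuous-time systems with analytic data, or for polynomial systems given by their coefficients.
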